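# Quantum Fisher Information under Approximate Local Privacy: A δ log(1/δ) Law for Quantum Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much SLD Fisher information can pass through an $(\varepsilon,\delta)$-locally differentially private channel whose input is quantum. For classical inputs, the extremal pair of Warsi, Dasgupta and Hayashi shows that the optimal fraction is $\delta+(1-\delta)\tanh^2(\varepsilon/2)$. We construct qubit measurements that exceed this value for every $0<\delta<1$. For fixed $\varepsilon>0$ and $\delta\to0$, the optimal fraction over all finite-dimensional channels is
$$\tanh^2(\varepsilon/2)+C_\varepsilon\,\delta\log(1/\delta)+O(\delta),$$
with an explicit constant $C_\varepsilon>0$. For a one-parameter qubit model, a logarithmic term is present exactly when the state does not commute with its derivative. We also find the exact value of $\delta$ at which the optimal fraction reaches one. Finally, we prove that the SLD contraction coefficient of any channel is at most $\pi/2$ times its trace-distance contraction coefficient, and that $\pi/2$ is optimal.

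## I. Introduction

A private channel limits what an investigator can learn about a respondent's data, and hence about any parameter behind those data. Warsi, Dasgupta and Hayashi [1] computed this limit for a respondent who encodes a classical bit into one of two quantum states. They found a single commuting four-dimensional pair that is the most informative among all $(\varepsilon,\delta)$-private pairs. From it they obtained the largest symmetric logarithmic derivative (SLD) Fisher information about the bias of the bit. With
$$t=\tanh(\varepsilon/2),\qquad k=\operatorname{sech}(\varepsilon/2)=\sqrt{1-t^2},$$
their formula says that at most the fraction
$$\eta_{\rm cl}(\varepsilon,\delta)=\delta+(1-\delta)t^2=t^2+k^2\delta \tag{1}$$
of the Fisher information survives.

This bound is attained, so what can be improved is its scope. The same paper studies locally differentially private (LDP) channels with quantum inputs, and for such channels the trace distance contracts exactly as it does classically [2]. It is therefore natural to expect (1) to hold for quantum data as well.

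The central result of this paper is that (1) fails for quantum data, and that it has the wrong order in $\delta$. Let $\eta(\varepsilon,\delta)$ be the optimal fraction over all finite-dimensional $(\varepsilon,\delta)$-LDP channels. For $\varepsilon>0$ and $0<\delta\le k$ we prove
$$\Big|\,\eta(\varepsilon,\delta)-t^2-\frac{t(1-t)}{h}\,\delta\log\frac k\delta\,\Big|\le 40\,k\delta ,$$
where $h>0$ solves $\tanh h=t^2h$.

The logarithm has a geometric origin. A qubit has a continuum of orthogonal input pairs, and each pair has its own allowance $\delta$. A measurement can spend these allowances separately, on outcomes at different angles from the optimal purely private measurement. Each factor of two in the angle, from $\sqrt\delta$ up to order one, yields information of order $\delta$.

Our contributions are the following.

- *The logarithmic term.* We prove the expansion above, and we determine $\eta(\varepsilon,\delta)-t^2$ up to universal factors for all $\varepsilon$ and $\delta$ (Theorem 2 and Corollary 3). For fixed $\varepsilon>0$, obtaining half of this gain requires output dimension $\Omega(\log(1/\delta))$ (Corollary 4).
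- *Privacy without loss.* We have $\eta(\varepsilon,\delta)=1$ exactly when $\delta\ge\delta_*(\varepsilon)$, for an explicit $\delta_*$ of order $e^{-\varepsilon/2}$ (Theorem 1). Classical data require $\delta=1$.
- *Comparison with the trace distance.* Every channel satisfies $\eta(\mathcal N)\le\frac\pi2\,\eta_{\rm Tr}(\mathcal N)$, and the constant is optimal (Corollary 2).
- *All one-parameter qubit models.* For $\varepsilon>0$, the optimal private Fisher information is affine in $\delta$ if and only if the state commutes with its derivative. Otherwise we compute the coefficient of $\delta\log(1/\delta)$ (Theorem 3).

Several neighbouring results are known. The classical extremal mechanism comes from [3], and quantum encodings of a bit under pure privacy were treated in [4]. For classical channels, the coefficient $t^2$ at $\delta=0$ is due to Asoodeh and Zhang [5], and contraction bounds for $\delta>0$ appear in [6]. For quantum inputs and pure privacy, Angrisani and Kashefi [7] bound the contraction of measured relative entropy, and Farokhi [8] finds the order $\varepsilon^2$ of the Fisher information for qubits at small $\varepsilon$. We know of no earlier determination of $\eta(\varepsilon,\delta)$ for $\delta>0$.

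Classically, the trace-distance coefficient bounds the coefficient of every $f$-divergence [9]. This remains true for quantum relative entropy [10], but Hiai and Ruskai [11] showed that it fails for some monotone metrics. Corollary 2 gives the sharp statement for the SLD metric. Table I summarizes the comparison.

**Table I. Optimal contraction under $(\varepsilon,\delta)$-LDP.**

| Quantity | Classical input | Quantum input |
|---|---|---|
| Trace distance | $t+(1-t)\delta$ | $t+(1-t)\delta$ [2] |
| Fisher information, $\varepsilon>0$, $\delta\to0$ | $t^2+k^2\delta$ (from [1]) | $t^2+C_\varepsilon\delta\log\frac1\delta+O(\delta)$ (Theorem 2) |
| Fisher information, $\varepsilon=0$ | $\delta$ | $\min\{1,\pi\delta/2\}$ (Theorem 1) |
| Least $\delta$ with optimal fraction 1 | $1$ | $\delta_*(\varepsilon)$ (Theorem 1) |

Section II collects definitions and facts. Section III reduces the problem to a linear program over measures on a disc. Section IV bounds the contraction coefficient, and Section V treats general qubit models. The two main estimates are proved in the Appendix.

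## II. Notations, Definitions and Facts

Hilbert spaces are finite-dimensional, logarithms are natural, and $s_+=\max\{s,0\}$. Throughout, $\varepsilon\ge0$, $\delta\in[0,1]$, and
$$\Delta:=\frac{\delta}{1+e^\varepsilon}=\frac{(1-t)\delta}{2}\le\frac{k^2\delta}{2}.$$

**Definition 1** ([12]). A channel $\mathcal N$ is $(\varepsilon,\delta)$-LDP if $\operatorname{Tr}[\Lambda\mathcal N(\rho)]\le e^\varepsilon\operatorname{Tr}[\Lambda\mathcal N(\rho')]+\delta$ for all states $\rho,\rho'$ and all $0\preceq\Lambda\preceq\mathbb I$.

**Definition 2.** For a state $\rho$ and a traceless Hermitian $X$, the SLD Fisher information is
$$J(\rho;X):=\sup_{G=G^\dagger}\big(2\operatorname{Tr}[GX]-\operatorname{Tr}[\rho G^2]\big).$$
We call $(\rho,X)$ a *model* if $0<J(\rho;X)<\infty$.

For a family $\rho_\theta$, one takes $X=d\rho_\theta/d\theta$. The quantity $J$ is finite exactly when $X=\frac12(L\rho+\rho L)$ for some Hermitian $L$, and then $J=\operatorname{Tr}[\rho L^2]$. It is jointly convex, homogeneous of degree two in $X$, and non-increasing under channels. For diagonal matrices it is the classical Fisher information.

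**Definition 3.** We set
$$\eta(\mathcal N):=\sup_{\text{models}}\frac{J(\mathcal N(\rho);\mathcal N(X))}{J(\rho;X)},\qquad \eta(\varepsilon,\delta):=\sup_{\mathcal N}\eta(\mathcal N),\qquad \mathsf J_{\varepsilon,\delta}(\rho;X):=\sup_{\mathcal N}J(\mathcal N(\rho);\mathcal N(X)).$$
The last two suprema are over $(\varepsilon,\delta)$-LDP channels, with no restriction on the output dimension. In $\eta(\varepsilon,\delta)$ the input dimension is also unrestricted. The trace-distance contraction coefficient is $\eta_{\rm Tr}(\mathcal N)=\max_{\rho,\rho'}\frac12\|\mathcal N(\rho)-\mathcal N(\rho')\|_1$.

**Fact 1** ([1, Section V-B]). Let $\theta\in(0,1)$. Over all pairs $(\omega_0,\omega_1)$ satisfying the $(\varepsilon,\delta)$ inequality in both directions,
$$\max J\big(\theta\omega_0+(1-\theta)\omega_1;\ \omega_0-\omega_1\big)=\frac{\delta}{\theta(1-\theta)}+\frac{(1-\delta)(e^\varepsilon-1)^2}{e^\varepsilon+(e^\varepsilon-1)^2\theta(1-\theta)}.$$

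The input bit has Fisher information $1/(\theta(1-\theta))$. The ratio is largest at $\theta=1/2$, where it equals (1). The same bound holds for every LDP channel that begins by measuring in a fixed basis. To see this, split the outcome distribution into distributions on at most two points, on each of which the score has mean zero, and use convexity (cf. [13]).

**Fact 2.** For $\tau\in(0,1)$, let $h(\tau)$ be the positive root of $\tanh h=\tau^2h$. Then
$$\sqrt{1-\tau^2}\le\tanh h(\tau)\le2\sqrt{1-\tau^2}.$$

*Proof.* With $b=\tanh h(\tau)$ we have $\tau^{-2}=b^{-1}\operatorname{artanh}b$. The power series of $\operatorname{artanh}$ places this between $1+b^2/3$ and $1/(1-b^2)$. Hence $b^2/4\le1-\tau^2\le b^2$. ∎

For $\varepsilon>0$ and $0<\tau\le t$ we write
$$C(\tau):=\frac{t(1-t)}{h(\tau)},\qquad C_\varepsilon:=C(t).$$
Since $C_\varepsilon=t^3k^2/((1+t)\tanh h(t))$, Fact 2 gives
$$t^3k/4\le C_\varepsilon\le t^3k. \tag{2}$$

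## III. Characteristic Measures of Locally Private Channels

We first show that pure qubit models are extremal. The decomposition below is the one behind the concave-roof property of the variance [14], [15].

**Lemma 1.** For every channel $\mathcal N$,
$$\eta(\mathcal N)=\sup_{\psi\perp\psi'}J\Big(\mathcal N(|\psi\rangle\langle\psi|);\ \mathcal N\big(\tfrac12|\psi\rangle\langle\psi'|+\tfrac12|\psi'\rangle\langle\psi|\big)\Big),$$
where $\psi$ and $\psi'$ are unit vectors.

*Proof.* Each input model on the right has Fisher information one, which proves "$\ge$". Denote the supremum by $s$, and take any model with $X=\frac12(L\rho+\rho L)$.

The operator $\sqrt\rho L\sqrt\rho$ is traceless. It therefore has zero diagonal in some orthonormal basis $\{e_i\}$, for example the Fourier transform of its eigenbasis. Write $\sqrt\rho\,e_i=\sqrt{p_i}\,\psi_i$ with unit vectors $\psi_i$, omitting zero terms. Then $\langle\psi_i|L|\psi_i\rangle=0$, so $L\psi_i=l_i\psi_i'$ with $l_i\ge0$ and a unit vector $\psi_i'\perp\psi_i$. Consequently,
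$$\rho=\sum_ip_i|\psi_i\rangle\langle\psi_i|,\qquad X=\sum_i\frac{p_il_i}{2}\big(|\psi_i\rangle\langle\psi_i'|+|\psi_i'\rangle\langle\psi_i|\big),\qquad J(\rho;X)=\sum_ip_il_i^2 .$$
Convexity and homogeneity now give $J(\mathcal N(\rho);\mathcal N(X))\le s\sum_ip_il_i^2$. ∎

**Definition 4.** A probability measure $\nu$ on the closed unit disc of $\mathbb R^2$ is *admissible* if
$$\int w\,d\nu=0\qquad\text{and}\qquad\int(w\cdot u-t)_+\,d\nu\le\Delta\quad\text{for every unit vector }u. \tag{3}$$

Write a qubit model as $\rho=\frac12(\mathbb I+a\cdot\boldsymbol\sigma)$ and $X=\frac12v\cdot\boldsymbol\sigma$, where $\boldsymbol\sigma$ is the vector of Pauli matrices. Identify a plane through the origin containing $a$ and $v$ with $\mathbb R^2$, and put
$$\varphi(w):=\sup_{g\in\mathbb R}\big[2g\,w\cdot v-g^2(1+w\cdot a)\big]=\frac{(w\cdot v)^2}{1+w\cdot a},$$
with the convention $0/0=0$.

**Lemma 2.** For every qubit model,
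$$\mathsf J_{\varepsilon,\delta}(\rho;X)=\sup_{\nu\text{ admissible}}\int\varphi\,d\nu .$$
For channels of output dimension $m$, the inequality "$\le$" holds with $\nu$ restricted to at most $m$ atoms.

*Proof.* For Bloch vectors $a',a''$ we have
$$(1+w\cdot a')-e^\varepsilon(1+w\cdot a'')=(1+e^\varepsilon)(w\cdot u-t),\qquad u=\frac{a'-e^\varepsilon a''}{1+e^\varepsilon},\quad|u|\le1. \tag{4}$$

Let $\mathcal N$ be $(\varepsilon,\delta)$-LDP, and let $G=\sum_{i=1}^mg_i|i\rangle\langle i|$ act on its output. As in [16], we measure in the eigenbasis of $G$. Write $\mathcal N^\dagger(|i\rangle\langle i|)=p_i(\mathbb I+\tilde w_i\cdot\boldsymbol\sigma)$, and let $w_i$ be the projection of $\tilde w_i$ onto the plane.

The measure $\nu$ with masses $p_i$ at the points $w_i$ is a probability measure with mean zero. Privacy for the inputs $a'=u$ and $a''=-u$, together with (4), gives (3). Moreover,
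$$2\operatorname{Tr}[G\mathcal N(X)]-\operatorname{Tr}[\mathcal N(\rho)G^2]=\sum_ip_i\big[2g_i\,w_i\cdot v-g_i^2(1+w_i\cdot a)\big]\le\int\varphi\,d\nu .$$

Conversely, a finitely supported admissible $\nu$ defines the measurement $\{p_i(\mathbb I+w_i\cdot\boldsymbol\sigma)\}$, whose Fisher information is $\int\varphi\,d\nu$. By convexity in $u$, the bound in (3) extends to all $|u|\le1$. So (4) shows that this measurement is $(\varepsilon,\delta)$-LDP.

For a general admissible $\nu$, partition the disc into small cells and move the mass of each cell to its barycentre. Jensen's inequality preserves (3). As the cells shrink, the lower limit of the objective is at least $\int\varphi\,d\nu$, by Fatou's lemma and the lower semicontinuity of $\varphi$. ∎

From now on we write $w=(x,z)$, $r=|w|$ and $y=\sqrt{(r^2-t^2)_+}$.

**Corollary 1.** We have
$$\eta(\varepsilon,\delta)=\sup_{\nu\text{ admissible}}\int\frac{x^2}{1+z}\,d\nu. \tag{5}$$
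Every model with $\rho$ pure, in any dimension, satisfies $\mathsf J_{\varepsilon,\delta}(\rho;X)=\eta(\varepsilon,\delta)\,J(\rho;X)$.

*Proof.* Up to scaling $X$, every pure model has the form in Lemma 1. On the span of $\psi$ and $\psi'$ it is the qubit model with $a=(0,1)$ and $v=(1,0)$. Restricting an LDP channel to this span preserves privacy. Conversely, an LDP channel on the span extends to the whole space by precomposition with a channel onto the span that fixes it. Now apply Lemmas 1 and 2. ∎

Averaging (3) over $u$ gives a radial constraint that we use repeatedly:
$$\int g(r)\,d\nu\le\Delta,\qquad g(r):=\frac1{2\pi}\int_0^{2\pi}(r\cos s-t)_+\,ds=\frac1\pi\int_0^y\frac{s^2\,ds}{t^2+s^2}. \tag{6}$$
The function $g$ is convex and nondecreasing, and it is strictly increasing on $[t,1]$. Since $t^2+s^2\le1$ in the last integral,
$$\int y^3\,d\nu\le3\pi\Delta. \tag{7}$$

## IV. Contraction of Fisher Information under Private Channels

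In this section $\varphi(w)=x^2/(1+z)$.

### A. Privacy without loss, and the trace distance

Define
$$\delta_*(\varepsilon):=(1+e^\varepsilon)\,g(1)=\frac2\pi\cdot\frac{k-t\arccos t}{1-t}.$$
Since $\arccos t\ge k$, we have $\delta_*\le2k/\pi$. Also $\delta_*(0)=2/\pi$, and $\delta_*\sim\frac{8}{3\pi}e^{-\varepsilon/2}$ as $\varepsilon\to\infty$.

**Theorem 1.** Let $\varepsilon\ge0$.

1. $\eta(\varepsilon,\delta)=1$ if and only if $\delta\ge\delta_*(\varepsilon)$.
2. For $\delta\le\delta_*(\varepsilon)$, we have $\eta(\varepsilon,\delta)\ge t^2+k^2\delta/\delta_*\ge t^2+\frac\pi2k\delta$.
3. $\eta(0,\delta)=\min\{1,\pi\delta/2\}$.

In particular, $\eta(\varepsilon,\delta)>\eta_{\rm cl}(\varepsilon,\delta)$ whenever $0<\delta<1$.

*Proof.* On the unit circle $\varphi=1-z$, except at one point. This is the known fact that rank-one measurements in the plane of a pure qubit model lose no information [17].

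For $\delta\le\delta_*$, spread mass $\lambda=\delta/\delta_*$ uniformly on the unit circle, and divide the rest equally between $(\pm t,0)$. The integral in (3) equals $\lambda g(1)=\Delta$, and the objective equals $\lambda+(1-\lambda)t^2$. This proves the lower bounds in all three parts.

For the upper bounds, when $z>-1$ we have
$$\varphi+z=1-\frac{1-r^2}{1+z}\le1-\frac{1-r^2}{1+r}=r,$$
and $\varphi+z\le r$ also holds at $(0,-1)$. Since $\nu$ has mean zero, $\int\varphi\,d\nu\le\int r\,d\nu$. Jensen's inequality and (6) then yield $g(\eta(\varepsilon,\delta))\le\Delta$.

If $\delta<\delta_*$, then $\Delta<g(1)$, so $\eta(\varepsilon,\delta)<1$. If $\varepsilon=0$, then $g(r)=r/\pi$ and $\Delta=\delta/2$, so $\eta(0,\delta)\le\pi\delta/2$. The last assertion follows from $\delta_*<1$. ∎

A channel is $(0,\delta)$-LDP exactly when $\eta_{\rm Tr}(\mathcal N)\le\delta$. Part 3 therefore gives a statement that does not mention privacy.

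**Corollary 2.** Every channel satisfies $\eta(\mathcal N)\le\frac\pi2\,\eta_{\rm Tr}(\mathcal N)$. The constant cannot be lowered, even for qubit measurements with arbitrarily small $\eta_{\rm Tr}$.

### B. The logarithmic term

**Theorem 2.** For every $\varepsilon\ge0$ we have $\eta(\varepsilon,0)=t^2$. For $\varepsilon>0$ and $0<\delta\le k$,
$$-2k\delta\ \le\ \eta(\varepsilon,\delta)-t^2-C_\varepsilon\,\delta\log\frac k\delta\ \le\ 40\,k\delta .$$

The proof rests on two matching estimates for the quadratic function
$$Q_\tau(w):=x^2+\tau^2z^2-t^2,\qquad0<\tau\le t .$$
Its zero set is an ellipse that touches the circle $r=t$ at $(\pm t,0)$. Only the case $\tau=t$ is needed here. Section V uses the general case.

**Lemma 3** (Construction). Let $0<\tau\le t$ and $\delta>0$. There is an admissible $\nu$, symmetric in both coordinate axes, on whose support $|x|\le t$, $|z|<1$ and $Q_\tau\ge0$, such that
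$$\int Q_\tau\,d\nu\ge C(\tau)\,\delta\log\frac{tk}{6\delta},\qquad\int(t^2-x^2)\,Q_\tau\,d\nu\le4C(\tau)\,\delta .$$

*Proof.* See Appendix A. ∎

**Lemma 4** (Converse). Let $0<\tau\le t$ and $0<\delta\le k$. For every admissible $\nu$ and each closed quadrant $\Omega$,
$$\int_\Omega(Q_\tau)_+\,d\nu\le\tfrac14\,C(\tau)\,\delta\log\frac k\delta+7k\delta .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* Put $Q=x^2+t^2z^2-t^2$ and $\Phi=\varphi-t^2(1-z)$. For admissible $\nu$,
$$\int\varphi\,d\nu=t^2+\int\Phi\,d\nu,\qquad\text{and}\qquad\Phi=\frac{Q}{1+z}\ \text{ for }z>-1. \tag{8}$$

We claim that throughout the disc
$$\Phi\le2y^2\qquad\text{and}\qquad\Phi\le Q_++2y^3/k. \tag{9}$$
If $Q\le0$, then $\Phi\le0$, including at $(0,-1)$. If $Q>0$, then $Q=y^2-k^2z^2$, so $\xi=y/k$ satisfies $|z|<\xi\le1$. Hence
$$\frac{Q}{1-|z|}=k^2(\xi+|z|)\,\frac{\xi-|z|}{1-|z|}\le2k^2\xi^2=2y^2 .$$
This gives the first inequality in (9). The second follows from $\Phi-Q\le|z|\,Q/(1-|z|)\le2\xi y^2$.

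When $\delta=0$, (7) forces $y=0$ almost everywhere, so (8) and (9) give $\eta(\varepsilon,0)\le t^2$. Theorem 1 gives the reverse inequality.

Now let $\varepsilon>0$ and $0<\delta\le k$. Combining (9), (7) and Lemma 4 for the four quadrants,
$$\int\Phi\,d\nu\le C_\varepsilon\delta\log\frac k\delta+28k\delta+\frac{6\pi\Delta}{k}\le C_\varepsilon\delta\log\frac k\delta+(28+3\pi)k\delta .$$
This is the upper bound.

For the lower bound, take the measure of Lemma 3 with $\tau=t$. By its symmetry in $z$,
$$\int\Phi\,d\nu=\int\frac{Q}{1-z^2}\,d\nu\ge\int Q\,d\nu\ge C_\varepsilon\delta\log\frac k\delta-C_\varepsilon\delta\log\frac6t .$$
By (2), $C_\varepsilon\log(6/t)\le k\,t^3\log(6/t)\le k\log6<2k$. ∎

Together with part 1 of Theorem 1, the next corollary describes the gain from $\delta$ over the whole parameter range.

**Corollary 3.** For $\varepsilon\ge0$ and $0<\delta\le\delta_*(\varepsilon)$,
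$$\frac1{12}\ \le\ \frac{\eta(\varepsilon,\delta)-t^2}{k\delta\,\big(1+t^3\log(k/\delta)\big)}\ \le\ 40 .$$

*Proof.* The case $\varepsilon=0$ is part 3 of Theorem 1. For $\varepsilon>0$, the upper bound follows from Theorem 2 and (2). The same results show that the numerator is at least $\frac14t^3k\delta\log(k/\delta)-2k\delta$. By Theorem 1 it is also at least $\frac\pi2k\delta$. Average these two lower bounds with weights $1/3$ and $2/3$. ∎

The classical gain is $k^2\delta$. In this range, the quantum gain is therefore larger by a factor of order $\cosh(\varepsilon/2)\,(1+t^3\log(k/\delta))$. This factor is unbounded as $\delta\to0$ for each $\varepsilon>0$.

### C. Output dimension

Four output dimensions suffice for the optimum in [1]. For quantum data, no fixed dimension suffices.

**Corollary 4.** An $(\varepsilon,\delta)$-LDP channel with output dimension $m$ satisfies
$$\eta(\mathcal N)\le t^2+2m(1-t)\delta .$$
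Hence, for $0<\delta\le\delta_*(\varepsilon)$, a channel with $\eta(\mathcal N)-t^2\ge\frac12\big(\eta(\varepsilon,\delta)-t^2\big)$ must have
$$m\ge\frac1{48}\cosh(\varepsilon/2)\Big(1+t^3\log\frac k\delta\Big).$$

*Proof.* By Lemmas 1 and 2, it suffices to consider admissible measures with at most $m$ atoms. An atom of mass $p$ at a point with $r>t$ satisfies $p(r-t)\le\Delta$, by (3) with $u=w/r$. By (9), every atom therefore contributes at most $2py^2\le4\Delta$ to $\int\Phi\,d\nu$. This proves the first claim. The second follows from Corollary 3 and $1-t\le k^2$. ∎

## V. Privatized Parameter Estimation for Qubit Models

The logarithm is not an effect of purity. We now show that among qubit models it occurs exactly outside the setting of Fact 1.

Fix $\varepsilon>0$ and a qubit model with Bloch vectors $a$ and $v$. Let $n$ be the unit vector in the direction of $(\mathbb I-t^2aa^{\mathsf T})^{-1}v$, and define
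$$\mu=t\,(a\cdot n),\qquad J_0=\frac{t^2(n\cdot v)^2}{1-\mu^2},\qquad\tau=\sqrt{\frac{t^2|a|^2-\mu^2}{1-\mu^2}} .$$

**Theorem 3.** Let $\varepsilon>0$, and let $(\rho,X)$ be a qubit model.

1. If $[\rho,X]=0$, then $\mathsf J_{\varepsilon,\delta}(\rho;X)$ is an affine function of $\delta\in[0,1]$.
2. If $[\rho,X]\ne0$, then $0<\tau\le t$, and as $\delta\to0$,
$$\mathsf J_{\varepsilon,\delta}(\rho;X)=J_0\left(1+\frac{1-t}{t\,(1-\mu^2)\,h(\tau)}\,\delta\log\frac1\delta\right)+O(\delta).$$
The implied constant depends on $\varepsilon$ and on the model.

*Proof.* In the commuting case, $\rho=\operatorname{diag}(\theta,1-\theta)$ with $0<\theta<1$, and $X=c\operatorname{diag}(1,-1)$. An LDP channel maps the two basis states to a private pair. Every private pair arises in this way from a measure-and-prepare LDP channel. Thus $\mathsf J_{\varepsilon,\delta}$ is $c^2$ times the expression in Fact 1, which proves part 1.

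Now suppose $[\rho,X]\ne0$, so that $a$ and $v$ are linearly independent. If $|a|=1$, then $a\perp v$, and so $\mu=0$, $\tau=t$ and $J_0=t^2|v|^2$. The claim then follows from Corollary 1 and Theorem 2. Assume henceforth that $|a|<1$.

Choose the $x$-axis along $n$, and write $a=(a_x,a_z)$. Then $\mu=ta_x$ and $v=\lambda(n-t^2a_xa)$ for some $\lambda>0$. Linear independence forces $a_z\ne0$, so
$$\tau^2=\frac{t^2a_z^2}{1-\mu^2}\in(0,t^2].$$

Put $f=1+w\cdot a$. Direct expansion gives
$$w\cdot v=\lambda\big(x+t^2a_x-t^2a_xf\big),\qquad(x+t^2a_x)^2=(1-\mu^2)(x^2-t^2)+t^2(f-a_zz)^2 .$$
It follows that $\varphi=(w\cdot v)^2/f$ differs from $\lambda^2(1-\mu^2)\,Q_\tau/f$ by an affine function of $w$. Evaluating at $w=0$ shows that the constant term of this function is $\lambda^2(1-\mu^2)t^2$. This equals $J_0$, because $n\cdot v=\lambda(1-\mu^2)$. Therefore every admissible $\nu$ satisfies
$$\int\varphi\,d\nu=J_0\Big(1+t^{-2}\int\frac{Q_\tau}{f}\,d\nu\Big).$$
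By Lemma 2, it remains to prove
$$\sup_\nu\int\frac{Q_\tau}{f}\,d\nu=\frac{C(\tau)}{1-\mu^2}\,\delta\log\frac1\delta+O(\delta). \tag{10}$$

*Upper bound.* Where $Q_\tau>0$, we have $Q_\tau=y^2-(1-\tau^2)z^2$. Hence $Q_\tau\le y^2$ and $|z|\le y/k$. Since $x^2-t^2=y^2-z^2$, such a point lies within $O(y)$ of $(t,0)$ if $x\ge0$, and within $O(y)$ of $(-t,0)$ if $x\le0$. As $f\ge1-|a|>0$, on the half-disc $\pm x\ge0$ we obtain
$$\frac{Q_\tau}{f}\le\frac{(Q_\tau)_+}{1\pm\mu}+O(y^3).$$
Lemma 4 and (7) now give "$\le$" in (10), because $\frac12\big(\frac1{1+\mu}+\frac1{1-\mu}\big)=\frac1{1-\mu^2}$.

*Lower bound.* Take the measure of Lemma 3. By convexity, the average of $1/f$ over the four reflections of a point in its support is at least
$$\frac1{1-a_x^2x^2}\ge\frac1{1-\mu^2}-\frac{t^2-x^2}{k^4}.$$
The two estimates of Lemma 3 give "$\ge$" in (10). ∎

## VI. Conclusion

For $\varepsilon>0$, the affine dependence on $\delta$ found in [1] extends to a qubit model precisely when the state commutes with its derivative. For all other qubit models, the slack $\delta$ buys Fisher information of order $\delta\log(1/\delta)$, with the coefficient given in Theorem 3. Theorem 2 shows that the coefficient $C_\varepsilon$ of pure qubit models cannot be exceeded by the contraction coefficient in any dimension.

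Our optimal values are suprema over channels tuned to the given model, as is usual for local estimation bounds. Two questions remain open. We have no closed form for $\eta(\varepsilon,\delta)$ when $\varepsilon>0$ and $0<\delta<\delta_*(\varepsilon)$. We also do not know which mixed models in dimension three or more have a superlinear term in $\delta$.

## Appendix

In both proofs $h=h(\tau)$. Since $\tau\le t$, Fact 2 gives $\tanh h\ge k$. We parametrize the unit vectors other than $(-1,0)$ by
$$u_S=\frac{(1-S^2,\ 2S)}{1+S^2},\qquad S\in\mathbb R .$$
For $w=(x,z)$,
$$\ell_w(S):=(1+S^2)(w\cdot u_S-t)=2zS-(t+x)S^2-(t-x). \tag{11}$$

### A. Proof of Lemma 3

Define
$$E=\sinh2h-2h,\qquad P_0=\sqrt{\frac{2\Delta}{tE}},\qquad P_1=\frac{k}{2\sinh h}.$$
We have
$$E=4\int_0^h\sinh^2s\,ds\ge\frac4{\cosh h}\int_0^h\sinh^2s\,\cosh s\,ds=\frac43\sinh^2h\,\tanh h\ge\frac43k\sinh^2h .$$
Therefore
$$\frac{P_1^2}{P_0^2}\ge\frac{tk^3}{6\Delta}\ge\frac{tk}{3\delta},\qquad P_1e^h=\frac{k(1+\coth h)}2\le1. \tag{12}$$

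If $P_0\ge P_1$, the logarithm in the lemma is negative, and the uniform measure on $(\pm t,0)$ suffices. Assume $P_0<P_1$. For $P\in[P_0,P_1]$, place the mass
$$\frac{\Delta}{E}\cdot\frac{1+P^2}{2t}\cdot\frac{dP}{P^3}\qquad\text{at the point}\qquad w_P=\frac{t\,(1-P^2,\ 2P\cosh h)}{1+P^2}.$$
Add the three reflections of this measure in the coordinate axes. Divide the remaining mass equally between $(\pm t,0)$. We check that the resulting measure $\nu$ has the required properties.

*Step 1: Support and total mass.* We have
$$|w_P|^2=t^2+\frac{4t^2P^2\sinh^2h}{(1+P^2)^2}\le t^2+k^2=1 .$$
Since $P<1$, the first coordinate of $w_P$ lies in $(0,t]$, so $|z|<1$. The four arcs carry total mass at most
$$\frac{4\Delta}{tE}\int_{P_0}^\infty\frac{dP}{P^3}=\frac{2\Delta}{tEP_0^2}=1 .$$
Thus $\nu$ is a probability measure on the disc. It has mean zero by symmetry.

*Step 2: Privacy.* By (11),
$$\frac{1+P^2}{2t}\,\ell_{w_P}(S)=2PS\cosh h-P^2-S^2 .$$
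This is positive exactly when $Pe^{-h}<S<Pe^h$. By (12), all such $S$ lie in $(0,1)$. The direction $(-1,0)$ also has $w_P\cdot u<t$. Hence the first arc contributes to (3) only for $u$ in the open first quadrant. Likewise, each reflected arc contributes only in its own open quadrant, and the two atoms never contribute.

For $S\in(0,1)$, the substitution $P=Se^s$ gives
$$\int_0^\infty\big(2PS\cosh h-P^2-S^2\big)_+\frac{dP}{P^3}=\int_{-h}^h\big(2e^{-s}\cosh h-1-e^{-2s}\big)\,ds=E .$$
So $\int(w\cdot u_S-t)_+\,d\nu\le\Delta/(1+S^2)\le\Delta$. By symmetry, $\nu$ is admissible.

*Step 3: Value.* The equation $\tanh h=\tau^2h$ gives $\tau^2\cosh^2h-1=E/(2h)$. Hence
$$Q_\tau(w_P)=\frac{4t^2P^2}{(1+P^2)^2}\cdot\frac{E}{2h}>0,$$
while $Q_\tau(\pm t,0)=0$. Summing over the four arcs and using $4t\Delta/h=2C(\tau)\delta$, we get
$$\int Q_\tau\,d\nu=2C(\tau)\,\delta\int_{P_0}^{P_1}\frac{dP}{P(1+P^2)}\ge C(\tau)\,\delta\log\frac{P_1^2}{2P_0^2}\ge C(\tau)\,\delta\log\frac{tk}{6\delta}.$$
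Finally, $t^2-x^2\le4P^2$ at $w_P$, so
$$\int(t^2-x^2)\,Q_\tau\,d\nu\le2C(\tau)\,\delta\int_0^14P\,dP=4C(\tau)\,\delta .\qquad∎$$

### B. Proof of Lemma 4

Reflections in the axes preserve both admissibility and $Q_\tau$, so we may take $\Omega=\{x\ge0,\ z\ge0\}$. For $w\in\Omega$, put
$$\alpha=t+x\in[t,2],\qquad T=\frac{\tau z}{\alpha}\in[0,1],\qquad R=\frac{(Q_\tau)_+}{\alpha}.$$
Since $Q_\tau\le x^2$, we have $R\le1$. Also $\alpha\le2t+(x-t)_+$. Hence
$$(Q_\tau)_+\le2tR+(x-t)_+. \tag{13}$$

We bound $R$ by an average of the constraints (3). If a random variable $S$ satisfies $\mathbb ES=\tau T$ and $\mathbb ES^2\le T^2+\zeta$, then (11) gives
$$\mathbb E\,\ell_w(S)\ge\frac{\tau^2z^2}{\alpha}-(t-x)-\alpha\zeta=\frac{Q_\tau}{\alpha}-\alpha\zeta. \tag{14}$$
Let $T_0=\sqrt{\delta/k}\le1$ and $c_\pm=e^{\pm h}\sqrt{2h/\sinh2h}$. We choose $S$ according to the size of $T$.

*Case 1: $T\ge T_0$.* Let $S$ have density $1/(2hS)$ on $[Tc_-,Tc_+]$. This is a probability density because $c_+/c_-=e^{2h}$. Its moments are
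$$\mathbb ES=T\,\frac{c_+-c_-}{2h}=T\sqrt{\frac{\tanh h}{h}}=\tau T,\qquad\mathbb ES^2=T^2\,\frac{c_+^2-c_-^2}{4h}=T^2 .$$
So (14) holds with $\zeta=0$.

*Case 2: $T<T_0$.* Let $S$ be uniform on $[\tau T-kT_0,\ \tau T+kT_0]$, which lies inside $[-T_0,2T_0]$. Then (14) holds with $\zeta=k^2T_0^2/3=k\delta/3$.

In both cases, the density of $S$ is bounded by the function
$$\varpi(S)=\frac{\mathbf 1_{[-T_0,\,2T_0]}(S)}{2kT_0}+\frac{\mathbf 1_{[T_0c_-,\,c_+]}(S)}{2hS},$$
which does not depend on $w$. Therefore
$$R\le\tfrac23k\delta+\int\big(\ell_w(S)\big)_+\,\varpi(S)\,dS .$$
By (3), $\int(\ell_w(S))_+\,d\nu\le\Delta(1+S^2)$ for every $S$. Using $T_0\le1$, $c_+^2=2h(1+\coth2h)$ and $\coth2h\le\coth h\le1/k$, we find
$$\int(1+S^2)\,\varpi(S)\,dS\le\frac3k+\frac{\log(1/T_0)}{2h}+1+\frac{1+\coth2h}{2}\le\frac{\log(k/\delta)}{4h}+\frac5k .$$
Now integrate (13) over $\Omega$, and apply (3) with $u=(1,0)$ to its last term:
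$$\int_\Omega(Q_\tau)_+\,d\nu\le\frac43k\delta+\frac{t\Delta}{2h}\log\frac k\delta+\frac{10\Delta}{k}+\Delta .$$
Here $t\Delta/(2h)=\frac14C(\tau)\delta$. Since $\Delta\le k^2\delta/2$, the other terms sum to at most $\big(\frac43+5+\frac12\big)k\delta\le7k\delta$. ∎
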